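# Tight Bounds on the Price of Forgetting in Mixing Zero-Sum Games with Observed Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for imperfect-recall abstraction bound the loss of a given abstraction. They leave open how large an abstraction must be to reach a given loss. We answer this question for long two-player zero-sum games with private signals, under two assumptions: the players observe their payoffs, and in every round the hidden state returns to a fixed state with probability at least $\gamma$. We consider abstractions that are updated online and have $m$ bits, that is, $2^m$ abstract information sets per round.

For $\gamma\le 1/4$, large $m\ge 1/\gamma$, and games of size polynomial in $m$, we show that the worst-case long-run loss per round is $\Theta(\log(1/\gamma)/\log m)$. Loss $\epsilon$ can therefore require a number of abstract information sets that is doubly exponential in $1/\epsilon$. The main work is the lower bound. We then construct a single finite game, whose hidden states are independent and uniform, in which every $m$-bit abstraction loses at least $(\log m)^{-2-o(1)}$. Finally, for $\gamma=1/4$, the long-run value of a game of size $N$ can be approximated to any constant accuracy in polynomial time, but approximating it within $1/(400\ln N)$ is PSPACE-hard.

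## 1 Introduction

Large imperfect-information games are usually solved through a smaller abstraction. The most successful abstractions have imperfect recall: they discard old observations so that a limited number of information sets can describe the present [24]. Their designer needs to know how many information sets are required for a given solution quality.

The theory has concentrated on evaluating a given abstraction. Lanctot et al. [17] bounded the regret of counterfactual regret minimization in skew well-formed games. Kroer and Sandholm [15] gave algorithm-agnostic bounds for a larger class, in which merged information sets may differ in their chance probabilities, and later widened the framework [16]. Čermák et al. [2] refine an abstraction until its loss is small, and Berker et al. [1] compare utilities with and without recall. These results do not determine the best tradeoff between size and loss.

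Forgetting should be cheapest when the game itself forgets, because nature keeps resetting the hidden state. For a single agent, suitable filter stability conditions make the loss from keeping only a window of observations decay exponentially in its length [12]. Related guarantees hold in games when the players share information [18], when their dynamics are decoupled [11], or when common beliefs are assumed to be stable [22]. Chatterjee et al. [4] approximate the long-run value under a Doeblin condition when actions and signals are public. Without mixing, the long-run value may not exist [26], and memory has been studied for both average payoffs [8] and reachability objectives [3].

We show that with private signals, forgetting is very expensive even under rapid mixing. Call a game $\gamma$-mixing if some fixed state is entered with probability at least $\gamma$ in every round. Let $\epsilon_\Gamma(m)$ be the long-run loss per round of the best strategy that carries $m$ bits from one round to the next. All of our results concern two-player zero-sum games with observed payoffs.

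- **A tight rate.** Every $\gamma$-mixing game of size $N$ has $\epsilon_\Gamma(m)\le 8\ln(4/\gamma)/\ln m$ once $m\ge(4\log_2N)^2$ (Theorem 1). For every $\gamma\le1/4$ and $m\ge1/\gamma$, some $\gamma$-mixing game of size polynomial in $m$ has $\epsilon_\Gamma(m)\ge\ln(1/\gamma)/(750\ln m)$ (Theorem 2).
- **One hard game.** A single finite game with independent, uniform states has $\epsilon_\Gamma(m)\ge(\log m)^{-2-o(1)}$ (Theorem 3).
- **Complexity.** For $\gamma=1/4$, the long-run value has an additive polynomial-time approximation scheme, but accuracy $1/(400\ln N)$ is PSPACE-hard (Theorem 4).

The upper bound is short and serves as the benchmark. The lower bounds are the main contribution. They hold for all online abstractions, however they are chosen or solved. For a fixed game we do not determine whether the worst exponent of $\log m$ is $1$, $2$, or something between.

The lower bounds face two obstacles. First, nature keeps losing its memory. We therefore store its records in authenticated shares held by the players. Second, a player who sees that she is being punished can disrupt the game repeatedly until a reset erases the evidence. We therefore hide the punishment as a small bias in a sequence of lotteries. The lotteries grow slowly enough that abandoning one does not pay, and quickly enough that a bias $\eta$ stays hidden for $\gamma^{-\Omega(1/\eta)}$ rounds.

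The authentication tools are standard [25, 21, 5]. Storing a finite verifier's tape with two provers is an idea of Feige and Shamir [6]. Our way of identifying the first player to lie is close to the signal chains of Gensbittel et al. [7].

## 2 Mixing games and abstraction concepts

A *game* $\Gamma$ has a finite state set $S$, an initial state $s_1$, finite action sets $A_1,A_2$, and finite signal sets $O_1,O_2$. Its *size* $N\ge2$ is the largest of these five cardinalities.

In round $t$ the players choose actions simultaneously. Nature then draws the next state $s_{t+1}$, a payoff $u_t\in[-1,1]$, and one signal for each player. Their joint distribution depends on $s_t$ and the two actions. Player 2 (he) pays $u_t$ to Player 1 (she). A player's *history* consists of that player's own actions and signals. Throughout, **payoffs are observed**: each signal determines $u_t$.

**Definition 1.** A game is *$\gamma$-mixing* if it has a state $s_*$ such that, for every current state and pair of actions, the next state is $s_*$ with probability at least $\gamma$.

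The players need not know when $s_*$ is entered.

### 2.1 Values

The first $T$ rounds form a perfect-recall extensive-form game. For behavioral strategies $\sigma_1,\sigma_2$, let
$$V_T(\sigma_1,\sigma_2)=\mathbb E\Big[\frac1T\sum_{t=1}^Tu_t\Big],\qquad v_T=\max_{\sigma_1}\min_{\sigma_2}V_T(\sigma_1,\sigma_2).$$
The *regret* of $\sigma_1$ is $v_T-\min_{\sigma_2}V_T(\sigma_1,\sigma_2)$.

### 2.2 Online abstractions

**Definition 2.** An *$m$-bit strategy* keeps a memory $\mu_t\in\{0,1\}^m$, with $\mu_1$ fixed. Its action in round $t$ is a randomized function of $(t,\mu_t)$. Its next memory is a randomized function of $t$, $\mu_t$, its action, and its signal. An $\infty$-bit strategy is any strategy.

The $2^m$ memory values are the abstract information sets of a round. The clock and all computation are free, but discarded information cannot be consulted again. A bucketing that rereads the full history in every round must store that history, and our lower bounds charge for this storage.

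**Definition 3.** The *price of forgetting* is
$$\epsilon_\Gamma(m)=\limsup_{T\to\infty}\Big(v_T-\sup_{m\text{-bit }\sigma_1}\ \min_{\sigma_2}V_T(\sigma_1,\sigma_2)\Big).$$

## 3 Restarted abstract equilibria have small regret

Fix a $\gamma$-mixing game and an integer $L\ge1$. Let
$$H=\sum_{t=1}^L\frac1{t+1}\ \ge\ \ln\frac{L+2}2.$$
The *abstract game* $\Gamma'$ starts at $s_*$, lasts $L$ rounds, and has payoff $H^{-1}\sum_{t\le L}u_t/(t+1)$. Let $w$ be its value, and let $\sigma'$ guarantee Player 1 at least $w-\delta$ in it. Put
$$\theta=\max\{-1,\ w-\delta-2\ln(4/\gamma)/H\}.$$

The *restarted strategy* plays in epochs. An epoch begins with one round of a fixed action. Player 1 then follows $\sigma'$ from an empty history. After the $t$-th round of $\sigma'$, she sets $z_t=(u_t-\theta)/2\in[-1,1]$, where $u_t$ is the payoff of that round. If $t<L$, she continues with probability
$$\frac{t+1+z_t}{t+2}.$$
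Otherwise she forgets everything and begins a new epoch. Payoff-driven rules of a similar kind appear in infinite-armed bandits [9] and in the strategy of Mertens and Neyman [19].

**Theorem 1.** *In a $\gamma$-mixing game with observed payoffs, the restarted strategy has regret at most*
$$\delta+\frac{4\ln(4/\gamma)}H+\frac{4L}T$$
*over any horizon $T$. Consequently, $\epsilon_\Gamma(m)\le8\ln(4/\gamma)/\ln m$ for all $m\ge(4\log_2N)^2$.*

*Proof.* We first show that she earns at least $\theta-2L/T$. This is trivial if $\theta=-1$, so assume otherwise. Fix Player 2's strategy, extended arbitrarily beyond round $T$, and condition on everything before some epoch.

Generate the play that would occur if she followed $\sigma'$ for all $L$ rounds, and apply her stopping coins afterwards. Given this play, let $\pi_t=\prod_{k<t}(k+1+z_k)/(k+2)$. For $t\le L$, this is the probability that round $t$ is actually played. Since $(t+2)\pi_{t+1}-(t+1)\pi_t=\pi_tz_t$,
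$$\sum_{t=1}^L\pi_tz_t=2(X-1),\qquad\text{where}\quad X=\prod_{t=1}^L\Big(1+\frac{z_t}{t+1}\Big)>0.$$

With probability at least $\gamma$, she starts $\sigma'$ at $s_*$. Given this event and the entire past, the uninterrupted play is a play of $\Gamma'$ against some strategy of Player 2. We have $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, and $\sum_{t\ge1}(t+1)^{-2}<\ln2$. Jensen's inequality therefore bounds the conditional expectation of $X$ from below by
$$\tfrac12\exp\big(H(w-\delta-\theta)/2\big)=2/\gamma.$$
Because $X>0$ always, $\mathbb EX\ge2$. Including its first round, the epoch thus has a nonnegative expected sum of $u_t-\theta$.

Add this inequality over the epochs that begin by round $T$. The last of them overshoots by at most $L$ rounds, so she earns at least $\theta-2L/T$. Applying the argument to each player with $\delta=0$ gives
$$|v_T-w|\le 2\ln(4/\gamma)/H+2L/T.\tag{1}$$
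The regret bound follows.

The strategy uses at most $N^{2L}$ memory values. Take $\delta=0$ and $L=\lfloor m/(2\log_2N)\rfloor\ge\lfloor2\sqrt m\rfloor$. Then $H\ge\frac12\ln m$, which gives the last claim. ∎

## 4 The logarithmic rate cannot be improved

The restarted strategy stores its entire recent history, so one might hope to compress it. We now show that no method improves its worst-case rate.

Fix $\gamma\le1/4$ and an integer $\ell\ge1/\gamma$. Set $\eta=1/\lceil24\ln\ell/\ln(1/\gamma)\rceil$, so that
$$\frac{\ln(1/\gamma)}{25\ln\ell}\le\eta\le\frac{\ln(1/\gamma)}{24\ln\ell}\le\frac1{24}.\tag{2}$$

### 4.1 Tolls

A *lottery* of length $n$ draws a sign $\omega\in\{-1,1\}$ and pays it in each of $n$ consecutive rounds. The sign is revealed by the first payment.

A *toll* is a sequence of $K$ lotteries, with lengths given by
$$n_k=1+\lfloor\eta\Lambda_{k-1}/4\rfloor,\qquad\Lambda_k=n_1+\dots+n_k,\qquad\Lambda_0=0.$$
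Here $K$ is the first index with $\Lambda_K\ge\ell$. Thus $\Lambda_K\le2\ell$. Since $\Lambda_1=1$ and $\Lambda_k\ge(1+\eta/4)\Lambda_{k-1}$,
$$K\le2+5\ln\ell/\eta\le6\ln\ell/\eta.\tag{3}$$
Let $P_-$ and $P_+$ be the laws of $K$ independent signs with means $-\eta$ and $\eta$.

**Proposition 1.** *There are distributions $P_0,P_1,P_2$ on $\{-1,1\}^K$, each depending on a sequence only through its sum, such that*
$$P_-=(1-\gamma)P_1+\gamma P_0,\qquad P_+=(1-\gamma)P_2+\gamma P_0.$$

*Proof.* Let $Z=\sum\min(P_-,P_+)$. By Cauchy–Schwarz, (2) and (3),
$$2Z\ge\Big(\sum\sqrt{P_-P_+}\Big)^2=(1-\eta^2)^K\ge e^{-2K\eta^2}\ge\sqrt\gamma\ge2\gamma.$$
Take $P_0=\min(P_-,P_+)/Z$. Then $\gamma P_0\le P_\pm$, so the two equations define probability distributions $P_1$ and $P_2$. ∎

A toll of *type $i$* draws its signs from $P_i$. Type $i\in\{1,2\}$ will be used when nature knows that Player $i$ misbehaved. Type $0$ will be used when nature has forgotten who did. Player 1 then faces exactly $P_-$ after misbehaving, and she gains little by leaving at a favorable moment.

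**Proposition 2.** *Suppose that a toll has law $P_-$ and is cut off after $\tau\ge0$ rounds, by a rule that has no information about unrevealed signs. Then its expected payoff is at most $-\frac34\eta\,\mathbb E\tau$.*

*Proof.* Let $k$ be the number of lotteries begun. Whether a lottery begins is decided before its sign is seen. Hence
$$\mathbb E\sum_{j\le k}n_j\omega_j=-\eta\,\mathbb E\Lambda_k\le-\eta\,\mathbb E\tau.$$
For $k\ge1$, the actual payoff differs from this sum by at most $n_k-1\le\eta\Lambda_{k-1}/4\le\eta\tau/4$. ∎

### 4.2 Tickets

Let $p$ be a prime. A *ticket* is a pair $(x,f)$, where $x\in\mathbb F_p^2$ and $f:\mathbb F_p^2\to\mathbb F_p$ is affine. Two tickets $(x_1,f_1)$ and $(x_2,f_2)$ form a *valid pair* if $f_1(x_2)=f_2(x_1)$. The pair *encodes* $\phi(x_1)+\phi(x_2)$, where $\phi(a,b)=a+b^2$.

**Proposition 3.** *Draw a uniformly random valid pair encoding a given $z$. Each ticket is uniform, whatever $z$ is. Given $z$ and one ticket, replacing that ticket by any other leaves the pair valid with probability at most $2/p$.*

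*Proof.* Every first ticket has $p^3$ completions, so it is uniform. Given it, $x_2$ is uniform on the parabola $\phi(x_2)=z-\phi(x_1)$. The linear part $\bar f_2$ of $f_2$ is uniform and independent of $x_2$. A replacement $(x_1',f_1')$ is valid exactly when
$$(f_1'-f_1)(x_2)=\bar f_2(x_1'-x_1).$$
If $x_1'\ne x_1$, this has probability $1/p$. Otherwise $f_1'-f_1$ is a nonzero affine function, which has at most two zeros on the parabola. The second ticket is symmetric. ∎

### 4.3 Embedding a test in a mixing game

A *test* $Q$ is an $\ell$-round game for Player 1 alone. It has no payoffs, and its final state is labeled pass or fail. It need not be mixing.

**Proposition 4.** *For every test $Q$ of length $\ell$, there is a $\gamma$-mixing game with observed payoffs, of size polynomial in $\ell$ and the size of $Q$, with the following properties.*

1. *If some strategy passes $Q$ surely, then $v_T\ge-0.02\eta-O(1/T)$.*
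2. *Let $m\le\infty$. If no $m$-bit strategy passes $Q$ with probability above $3/4$, then one strategy of Player 2 holds every $m$-bit strategy to $V_T\le-0.13\eta+O(1/T)$.*

*The implicit constants depend only on the game.*

*Proof.* **The game.** Nature follows a script. After a completed toll, it runs independent copies of $Q$, with zero payoffs, until one is failed. It then starts a toll, of type $1$ with probability $1-\gamma$ and type $0$ otherwise. The beginnings of tolls and tests are announced, but types are hidden.

During a test, the *position* of the script consists of the round number and the state of $Q$. During a toll, it consists of the type, the round number, the current sign, and the sum of the signs so far. By Proposition 1, this determines the law of the next sign. There are polynomially many positions.

Let $B=400\ell/\eta$. Choose a polynomially bounded prime $p\ge400B/\eta$ that exceeds the number of positions, and identify positions with elements of $\mathbb F_p$. The states are $s_*$, which is initial, and all pairs of tickets. Each action contains a ticket, and Player 1's also contains an action of $Q$. A round proceeds as follows.

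- If the submitted pair is valid and encodes a position, nature plays one round of the script from that position.
- Otherwise nature *rejects* the pair and plays the first round of a new toll. Its type is $i$ if the state is a pair that differs from the submitted pair in ticket $i$ only. In all other cases its type is $0$.
- Nature then draws a uniform valid pair encoding the new position and privately gives each player one ticket. Independently, it sets the next state to $s_*$ with probability $\gamma$, and to this pair otherwise.

This game is $\gamma$-mixing and has polynomial size.

The *honest* strategy divides time into blocks of $B$ rounds. It submits a uniformly random ticket in the first round of a block, and the ticket just received in every other round. In part 1, honest Player 1 also plays each test perfectly.

**Removing forgeries.** Fix a block and the past before it, and let one player be honest. Consider an idealized process that always rejects the first pair of the block, and afterwards rejects every pair that differs from the one dealt.

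The first pair is valid with probability $1/p$. By Proposition 3, the real and idealized processes can therefore be coupled to differ with probability at most $2B/p$. Their expected block payoffs differ by at most
$$4B^2/p\le0.01\eta B.\tag{4}$$
In the idealized process, the tickets received by the opponent of the honest player are independent uniform noise. That player's history depends on resets only through toll types, and on toll types only through signs.

**Part 2.** Let Player 2 be honest. Every toll after the first in the block is caused by a failed test or by an altered ticket of Player 1. Given her history when she alters a ticket, the state is $s_*$ with probability exactly $\gamma$. In both cases the toll therefore has law $P_-$.

Let $U$ be the number of toll rounds in the block. The first toll lasts at most $2\ell$ rounds. Proposition 2 bounds the expected block payoff by
$$2\ell-\tfrac34\eta(\mathbb EU-2\ell)\le4\ell-\tfrac34\eta\,\mathbb EU.\tag{5}$$

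Call a test *scheduled* when the script reaches its initial position, and let $M$ count the scheduled tests. Each is completed and passed with conditional probability at most $3/4$. To see this, fix her memory when the test is scheduled, and let her simulate the random tickets herself while ignoring rejections. This is an $m$-bit strategy for $Q$, and it agrees with her actual play until a rejection occurs.

Each run of consecutive scheduled tests follows a completed toll, and contains just one test that is not passed within the block. Hence $\mathbb EM/4\le\mathbb EU/\ell$. Since $B-U\le\ell M$, we obtain $\mathbb EU\ge B/5$. By (4) and (5), the real expected block payoff is at most
$$(0.01+0.01-0.15)\eta B=-0.13\eta B.$$

**Part 1.** Let Player 1 be honest. She never fails a test, so every toll after the first is caused by Player 2 and has law $P_+$. Its expected payoff is nonnegative, by Proposition 2 with signs reversed. The real expected block payoff is therefore at least $-2\ell-0.01\eta B\ge-0.02\eta B$.

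In both parts, an incomplete final block contributes $O(1/T)$. ∎

**Theorem 2.** *There is an absolute constant $C$ such that, for every $\gamma\in(0,1/4]$ and integer $m\ge1/\gamma$, some $\gamma$-mixing game $\Gamma$ with observed payoffs and size at most $m^C$ satisfies*
$$\epsilon_\Gamma(m)\ge\frac{\ln(1/\gamma)}{750\ln m}.$$

*Proof.* We use the index problem [14]. Let $n=6m$ and $\ell=n+2$. The test secretly picks a uniform index $j\le n$. It shows $n$ independent fair bits $\xi_1,\dots,\xi_n$, one per round, and stores $\xi_j$. It then reveals $j$ and asks for $\xi_j$. Its size is polynomial in $m$, and a player with perfect recall passes surely.

Let $\mu$ be the memory of an $m$-bit strategy after the last bit, and let $e$ be its error probability. Write $h$ for binary entropy. Fano's inequality and the concavity of $h$ give
$$m\ge I(\xi;\mu)\ge\sum_jI(\xi_j;\mu)\ge n(1-h(e)).$$
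Since $1-h(1/4)>1/6$, this forces $e\ge1/4$. Both parts of Proposition 4 apply, so $\epsilon_\Gamma(m)\ge\eta/10$. The claim follows from (2) and $\ell\le m^3$. ∎

Theorem 1 applies to all games of size at most $m^C$ once $m$ exceeds an absolute constant. On that class, for $\gamma\le1/4$ and $m\ge1/\gamma$, the worst-case price of forgetting is thus $\Theta(\log(1/\gamma)/\log m)$.

## 5 A single game needs doubly exponential abstractions

The game of Theorem 2 grows with $m$. We now build one game that is hard for all large $m$. With finitely many positions, nature cannot count the length of a long toll, so the players must store its counters. With fixed alphabets, forging a stored record succeeds with constant probability, so the toll must also tolerate mistaken blame.

### 5.1 The script

Play is divided into *epochs*. Each has a hidden sign $g$, where $g=-1$ means that Player 1 is blamed. A lottery of *bias* $\eta$ draws its sign with mean $g\eta$, independently given $g$.

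The opening round of an epoch is a lottery of length $1$ and bias $1/2$. Levels $j=1,2,\dots$ follow. Put
$$\eta_j=2^{-j},\qquad h_j=\lceil2^j/j^2\rceil.$$
Lotteries at level $j$ have bias $\eta_j$. Their length starts at $1$ and doubles after every $2^{j+3}$ lotteries. The level ends with the lottery that brings the sum of its signs to $\pm h_j$.

The script is run by a machine with finite control and two queues. It makes at most one pop and two pushes per round. A lottery of length $W$ at level $j$ has three steps.

1. The machine replaces the contents of the second queue by $W$ fresh fair bits, retaining none of them in its control. The last cell is marked. One pass suffices, because $W$ is $1$, the previous length, or twice that length.
2. It turns on a hidden flag. Then, $j$ times, the flag is turned off with probability $1/2$.
3. It *draws* the sign, which is $g$ if the flag is on and uniform otherwise. Starting in that round, it pops the $W$ bits one at a time, pushes a blank for each, and pays the sign each time.

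All other rounds after the opening round pay zero. The first queue holds $j$, $h_j$, the running sum, and the lottery count modulo $2^{j+3}$, in binary. A queue simulates a Turing tape with polynomial overhead. Hence, for an absolute constant $c$, at most
$$c\,j^c\,W\tag{6}$$
rounds pass from the draw of a level-$j$ lottery of length $W$ to the next draw. For the opening lottery, read $j=W=1$. The control state is announced after every round. It contains neither $g$ nor the flag.

### 5.2 Storage

The players store the queues. Fix a prime $p\ge3\cdot10^5$ larger than the queue alphabet. A *key* is a pair $(\alpha,\beta)\in\mathbb F_p^2$. It gives a message $y\in\mathbb F_p^3$ the *tag*
$$\beta+y_1\alpha+y_2\alpha^2+y_3\alpha^3.$$

The $n$-th entry of a queue has independent uniform keys $\kappa^1_n,\kappa^2_n$. When that entry is pushed with symbol $a$, nature draws the keys for entry $n+1$. Player $i$ privately receives a *record*, consisting of the message $(a,\kappa^{3-i}_{n+1})$ and its tag under $\kappa^i_n$. Nature retains only the keys for the next push and the next pop. At the opening of an epoch the queues are empty and the keys are fresh.

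At a pop, both players submit a record. Nature checks the two tags and takes the keys for the next pop from the submitted records. The first time in an epoch that a check fails, it silently notes who failed. If the submitted symbols agree, the machine continues with that symbol. If they disagree, the round instead becomes the opening round of a new epoch. The new sign is $g=-1$ if the note names Player 1 alone, and $g=1$ otherwise. The note is then erased.

Nature's position now consists of the control state, $g$, the flag, the retained keys, and the note. There are finitely many positions, and the players store the current one as well. Identify positions with elements of $\mathbb F_q$ for a sufficiently large prime $q\ge10^5$.

The state of the game is a vector $(\lambda,\alpha_1,\beta_1,\alpha_2,\beta_2)\in\mathbb F_q^5$, **drawn uniformly and independently in every round**. After computing the new position $z$ and drawing the next state, nature forms the shares
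$$x_1=z+\lambda,\qquad x_2=z-\lambda.$$
Player $i$ privately receives $x_i$ and its tag $\beta_i+\alpha_ix_i$. In the next round, each player submits a share and a tag. If the submitted shares satisfy $x_1-x_2=2\lambda$ and $x_1-\lambda$ is a position, play continues from it. Otherwise a new epoch opens, with $g=-1$ if Player 1's tag alone is wrong and $g=1$ otherwise.

The initial state is the zero vector, and the initial shares and tags are zero. Position $0$ instructs nature to open an epoch with $g=1$. Cases left unspecified arise only if both players deviate, and can be defined arbitrarily. A player is *honest* if that player always returns shares, tags and records exactly as received.

### 5.3 Analysis

Fix a horizon $T$, and cut off the last epoch there. For an epoch, let $D$ be the sum of bias times length over all lotteries drawn in it. The opening lottery ensures that $D\ge1/2$.

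**Proposition 5.** *If Player 2 is honest, every epoch after the first has expected total payoff at most $-\mathbb ED/4$, conditionally on Player 1's history before its opening draw. If Player 1 is honest, every epoch has nonnegative expected total payoff.*

*Proof.* Let Player 2 be honest. Each share or tag that Player 1 receives is masked by its own uniform $\lambda$ or $\beta$. The keys she receives are fresh and authenticate Player 2's records. Tag checks do not affect the run of the current epoch, which ends exactly when she submits a wrong share or symbol. Thus her history within an epoch depends on $g$ only through the signs. It is also independent of the multipliers $\alpha$ used for her own tags in that epoch.

Suppose that she ends an epoch with a wrong share. Her tag is then correct with conditional probability $1/q$.

Suppose instead that she ends it with a wrong symbol. Consider the first record that she altered in the epoch. Up to and including that pop, nature's keys are correct and Player 2 passes every check. Her altered record passes only if its $\alpha$ is a root of a nonzero polynomial of degree at most three. This has conditional probability at most $3/p$.

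In both cases, the next epoch has $g=1$ with conditional probability at most $10^{-5}$.

During that epoch, the sum of the signs at level $j$ stays in $[-h_j,h_j]$. Also, $\ln\frac{1+\eta}{1-\eta}\le3\eta$ for $0\le\eta\le1/2$. Along every path, the likelihood ratio of $g=1$ against $g=-1$ is therefore at most
$$3\exp\Big(3\sum_j\eta_jh_j\Big)\le3\exp\big(3(\pi^2/6+1)\big)<10^4.$$
Her posterior probability of $g=1$ never exceeds $1/4$. A sign of bias $\eta$ consequently has conditional mean at most $-\eta/2$. If every drawn lottery were paid in full, her expected payoff would be at most $-\mathbb ED/2$.

Only the last lottery can be unfinished. If its length is $W$, the unpaid amount is at most $W-1$ in absolute value. If $W\ge2$ and its level is $j$, the earlier $2^{j+3}$ lotteries of length $W/2$ at that level contribute $4W$ to $D$. The unpaid amount is thus at most $D/4$, which proves the first claim.

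If Player 1 is honest, the same argument applies with the roles exchanged. It also covers the first epoch, which then has $g=1$ surely. ∎

**Proposition 6.** *Let Player 2 be honest, and let Player 1 use $m$ bits, with $m$ sufficiently large. Given any past before its opening draw, the length $\tau$ of an epoch satisfies*
$$\mathbb E\tau\le(\log m)^{2+o(1)}\,\mathbb ED.$$
*Moreover, $\mathbb E\tau$ is bounded by a function of $m$ alone. Both bounds are uniform in her strategy and in $T$.*

*Proof.* Given the past before its first step, a lottery of length $W$ is completed with probability at most $2^{m-W}$. Indeed, she must reproduce its $W$ bits in step 3. As long as she succeeds, her signals during that step are independent of those bits. Each fixed memory value at the start of step 3 thus produces the correct string with probability at most $2^{-W}$. A union bound over the memory values gives the claim.

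Call a lottery *long* if $W>2m$. It is completed with probability at most $2^{-m}$. At level $j$, at most
$$K_j=2^{j+3}\log_2(4m)$$
lotteries precede the first long one. The first long one has length at most $4m$, and successive lengths at most double. Given that level $j$ is reached, the expected total length of its lotteries is therefore at most
$$2mK_j+4m\sum_{i\ge0}2^i2^{-mi}=O(2^jm^2).$$
Attribute each round to the most recent draw. By (6), the expected time at level $j$, given that it is reached, is
$$O(j^c2^jm^2).\tag{7}$$

Let $J$ be the least $j\ge6$ with $2^j/j^4\ge400\log_2^2(4m)$. Then $2^J=(\log m)^{2+o(1)}$, and the defining inequality holds for all $j\ge J$.

To complete such a level, she must either complete a long lottery or see the sum of signs reach $\pm h_j$ within $K_j$ draws. Given $g$, the signs are independent, and their total drift over these draws is at most $K_j\eta_j\le h_j/2$. Hoeffding's maximal inequality [10] says that the centered partial sums of $K$ independent signs reach $\pm a$ with probability at most $2e^{-a^2/(2K)}$. The level is thus completed with conditional probability at most
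$$2^{-m}+2\exp\Big(-\frac{h_j^2}{8K_j}\Big)\le2^{-m}+2\exp\big(-6\log_2(4m)\big)\le m^{-4}.$$

By (7), the expected time above level $J$ is at most
$$\sum_{j>J}m^{-4(j-J)}\,O(j^c2^jm^2)\le1$$
for large $m$. Adding (7) over the levels up to $J$ proves the second claim.

By (6), the time up to the end of level $J$ is at most $cJ^c2^JD$. Since $D\ge1/2$, we obtain $\mathbb E\tau\le(cJ^c2^J+2)\,\mathbb ED$, which proves the first claim. ∎

**Theorem 3.** *There is a finite game $\Gamma$ with observed payoffs, in which the states $s_2,s_3,\dots$ are independent and uniform whatever the players do, such that*
$$\epsilon_\Gamma(m)\ge(\log m)^{-2-o(1)}\qquad\text{as }m\to\infty.$$

*Proof.* Take the game above. By Proposition 5, honest play guarantees $v_T\ge0$ for every $T$.

Now let Player 2 be honest against an $m$-bit strategy. By Propositions 5 and 6, there is an $\epsilon=(\log m)^{-2-o(1)}$ such that every epoch after the first has conditional expected payoff at most $-\epsilon\,\mathbb E\tau$. The expected length of the first epoch is bounded in terms of $m$. Summing over epochs gives $V_T\le-\epsilon+O_m(1/T)$, uniformly over all $m$-bit strategies. ∎

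This game is $1/|S|$-mixing, so Theorem 1 applies to it too. The number of bits needed for long-run regret $\epsilon$ lies between $\exp(\epsilon^{-1/2+o(1)})$ and $\exp(O(1/\epsilon))$. The number of abstract information sets is exponential in these quantities.

## 6 Complexity and algorithms

Inequality (1) holds for every $L$, so $v=\lim_Tv_T$ exists in every mixing game with observed payoffs. The logarithmic scale found for memory also governs the difficulty of computing $v$.

**Theorem 4.** *Consider $\gamma$-mixing games with observed payoffs, given by explicit rational tables.*

1. *For fixed $\gamma,\epsilon>0$, the value $v$ can be approximated within $\epsilon$ in polynomial time.*
2. *For $\gamma=1/4$, approximating $v$ within $1/(400\ln N)$ is PSPACE-hard.*

The proof is in Appendix A. The algorithm only needs to solve the perfect-recall game $\Gamma'$. By Theorem 1, the output of any approximate solver for $\Gamma'$ can be restarted, and the solver's error enters the regret additively.

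## 7 Discussion

A rapidly mixing state does not make the past cheap to discard. In our games the players' private records preserve what the state loses, and a player who drops her records is treated as having falsified them. Observing payoffs limits the resulting damage, but only at a logarithmic rate. A guarantee of small online abstractions therefore needs more than a mixing state and observed payoffs. Conditions relating the two players' information, such as those imposed in [17, 15, 18], are one way to supply it.

Three questions remain. The first is the worst exponent for a fixed game, which lies between $1$ and $2$. The second concerns noise: our games deliver tickets and records without corruption, and we do not know whether the bounds persist when every signal has full support. The third is to identify properties of practical games, such as poker, that exclude hidden tolls. Our examples are worst-case constructions and do not show that those games need large abstractions.

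## A Proof of Theorem 4

For part 1, take $L=\lceil2(4/\gamma)^{2/\epsilon}\rceil$. By (1), the value of $\Gamma'$ is within $\epsilon$ of $v$. The tree of $\Gamma'$ has $N^{O(L)}$ nodes. A two-player zero-sum game with perfect recall can be solved in time polynomial in its description [13].

For part 2, we use the fact that every language in PSPACE has a polynomial-time public-coin interactive proof with perfect completeness and soundness error at most $1/2$ [23]. Encode the verifier's final decision by the Cook–Levin construction, and let the prover assign the auxiliary variables last. This yields, in polynomial time, a CNF formula with $k$ clauses whose variables are assigned in a fixed order, each by the prover or by a public fair coin. On a yes-instance, the prover can satisfy the formula surely. On a no-instance, every strategy satisfies it with probability at most $1/2$.

Following Papadimitriou and Tsitsiklis [20], define a trial in which nature secretly chooses a uniform clause. The variables are then assigned in order, with Player 1 as prover. The state records whether the chosen clause has been satisfied. The test consists of $k$ trials and is passed if all of them succeed. Pad it so that its length is $\ell\ge4$. Its size and length are polynomial.

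On a yes-instance, the test can be passed surely. On a no-instance, each trial fails with conditional probability at least $1/(2k)$, because the assignment is independent of the hidden clause. The test is then passed with probability at most $e^{-1/2}<3/4$.

Apply Proposition 4 with $\gamma=1/4$ and $m=\infty$. The construction takes polynomial time, since the toll probabilities are ratios of sums of polynomially many binomial terms of polynomial bit length. Yes-instances give $v\ge-0.02\eta$, and no-instances give $v\le-0.13\eta$. By (2) and $N\ge\ell$, the gap is at least
$$\frac{0.11\ln4}{25\ln N}>\frac2{400\ln N}.$$
An approximation within $1/(400\ln N)$ therefore decides the instance. ∎
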